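\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\title{A Spectral Condition for Sampler-based\\ Distributionally Robust Optimization of ReLU Networks}
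\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow methods for entropy-regularized distributionally robust optimization (DRO) are analyzed by assuming a log-Sobolev inequality for the worst-case distribution. For nonsmooth, nonconcave losses, the general bounds on its constant are exponential in the squared Lipschitz constant. We show that a much smaller quantity controls the problem. Let the loss be a sum of arbitrary functions $\phi_j$ with $|\phi_j(y)-\phi_j(y')|\le|A_j(y-y')|$ for positive semidefinite matrices $A_j$, and let $S=\|\sum_jA_j\|$. Write $\tau$ for the transport penalty parameter and $\epsilon$ for the entropy regularization. If $\epsilon>6\tau^2S^2$, every conditional worst-case distribution is a Lipschitz image of a Gaussian, with a constant that depends only on $\tau^2S^2/\epsilon$. For two-layer ReLU networks in dimension $d$, the quantity $S$ can be smaller than the Lipschitz constant by a factor of order $\sqrt d$. Convolutional networks of any depth with average pooling are also covered. We obtain polynomial-time algorithms for worst-case sampling, for evaluating the robust risk and, when the loss is convex in its parameters, for minimizing it. If instead $\epsilon\le3.5\,\tau^2S^2$, approximate evaluation and minimization are NP-hard, already for two-layer ReLU networks.
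\end{abstract}

\section{Introduction}\label{sec:intro}

Distributionally robust optimization (DRO) trains a model against an adversary who may move the data distribution at a cost. We study the entropy-regularized Wasserstein, or Sinkhorn, formulation \citep{WGX}:
\begin{equation}\label{eq:dro}
\min_{\theta\in\Theta}\max_{\rho}\Big\{\int\ell(\theta,y)\dd\rho(y)-\tfrac1{2\tau}W_\epsilon^2(\rho,\widehat\rho_N)\Big\}.
\end{equation}
Here $\widehat\rho_N$ is an empirical distribution on $\R^d$, and $W^2_\epsilon$ is the optimal transport cost for $|x-y|^2$ with entropy weight $\epsilon$. Xu and Zhu \citep{XZ} solve the inner problem by sampling its maximizer with a gradient flow, a method they call GF-DRO. Their aim is to handle neural network losses. In their experiments on such losses, the Langevin adversary gives better robustness than the noiseless gradient ascent of the WRM algorithm \citep{SND}.

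Existing theory does not explain why this sampling problem should be tractable. The complexity bound in \citep{XZ} assumes smoothness and a log-Sobolev inequality (LSI). Both hold when the loss has an $L$-Lipschitz gradient in $y$ and $\tau L<1$. In that case, however, WRM already works, and a ReLU network has $L=\infty$. For a $G$-Lipschitz loss, the general bounds on the LSI constant are exponential in
\[
g^2=2\tau^2G^2/\epsilon;
\]
see \citep{FMS,BP}. A better analysis cannot repair this, because sampling needs $\Theta(ge^{g^2/8})$ evaluations in the worst case over Lipschitz losses \citep{VN}. Polynomial guarantees of this kind therefore cover adversarial displacements $\tau G$ only up to order $\sqrt{\epsilon\log d}$, while the entropic noise itself has length of order $\sqrt{\epsilon d}$.

We show that when a loss is a sum of many terms, their Lipschitz constants should be added as matrices. Let $S$ be the operator norm of the resulting sum (Definition~\ref{def:class}). Then the condition $\tau L<1$ extends to nonsmooth losses in the form
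\begin{equation}\label{eq:cond}
\chi:=\tau\Big(L+S\sqrt{6/\epsilon}\Big)<1,
\end{equation}
where $L$ now refers only to a smooth part of the loss. This allows displacements of order $\sqrt{\epsilon d}$, where the bounds above are $e^{\Omega(d)}$.

\paragraph*{Contributions.}
\begin{enumerate}
\item Under \eqref{eq:cond}, each conditional worst-case distribution is a $(1-\chi)^{-1}$-Lipschitz image of the reference Gaussian (Theorem~\ref{thm:main}). This gives a dimension-free LSI and a dimension-free rate for the Wasserstein gradient flow. The terms of the loss may be arbitrarily many, nonconvex and nonsmooth, and the subspaces on which they act may overlap in any way.
\item The Langevin sampler of \citep{XZ}, without modification, then converges in polynomially many steps. A proximal sampler needs $\widetilde O(1+g^2)$ loss evaluations for fixed $\chi$. With a reweighting step, polynomial time extends to any convex Lipschitz function of a fixed number of network outputs (Section~\ref{sec:complexity}).
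\item The condition is optimal up to a factor of about $1.3$ in $\tau$. For $L=0$ it reads $\epsilon>6\tau^2S^2$. For $\epsilon\le3.5\,\tau^2S^2$, problem \eqref{eq:dro} is NP-hard for two-layer ReLU networks, even with one data point and one scalar parameter that enters linearly (Theorem~\ref{thm:hard}).
\end{enumerate}
The new ingredients are a self-bounding estimate for the Hessian (Lemma~\ref{lem:key}) and the hardness construction. The passage to transport maps and algorithms uses known techniques, which we credit where they appear.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\gamma$ for the standard Gaussian measure. The letter $C$ denotes a universal constant that may change between occurrences. We drop $\theta$ when it is fixed. The loss may also depend on a label that the adversary cannot change.

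\subsection{Worst-case Distributions}
Put $\sigma^2=\epsilon/2$. By the Gibbs variational principle, the inner maximizer in \eqref{eq:dro} is the average over $x\sim\widehat\rho_N$ of the conditional distributions
\[
\pi_x(\mathrm dy)\propto\exp\Big(\frac{2\tau\ell(y)-|y-x|^2}{\epsilon}\Big)\dd y;
\]
see \citep{WGX,XZ}. Up to a constant independent of $\theta$, the inner value is
\[
\Phi(\theta)=\E_{x\sim\widehat\rho_N}\Phi_x(\theta),\qquad
\Phi_x(\theta)=\frac{\epsilon}{2\tau}\log\int e^{2\tau\ell(\theta,x+\sigma z)/\epsilon}\dd\gamma(z).
\]
In the \emph{normalized coordinates} $y=x+\sigma z$, the distribution $\pi_x$ becomes
\begin{equation}\label{eq:normal}
\gamma^f:=\frac{e^f\gamma}{\int e^f\dd\gamma},\qquad f(z)=\frac{\tau}{\sigma^2}\,\ell(x+\sigma z).
\end{equation}
If $\ell$ is $G$-Lipschitz, then $f$ is $g$-Lipschitz with $g=\tau G/\sigma$.

\subsection{Gradient Flow Sampler}
Let $\widetilde V(y)=-\ell(y)+|y-x|^2/(2\tau)$. The Wasserstein gradient flow of $\frac\epsilon{2\tau}\KL(\cdot\,|\,\pi_x)$ is the law of
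\begin{equation}\label{eq:sde}
\mathrm dY_t=-\nabla\widetilde V(Y_t)\dd t+\sqrt{\epsilon/\tau}\dd W_t .
\end{equation}
The inner loop of \citep[Algorithm 3]{XZ} is its Euler discretization from the data point:
\begin{equation}\label{eq:ula}
y_{n+1}=y_n-\eta\nabla\widetilde V(y_n)+\sqrt{\eta\epsilon/\tau}\,\xi_n,\qquad y_0=x,\quad\xi_n\sim\gamma .
\end{equation}
For a $G$-Lipschitz loss, $\nabla\ell$ denotes any measurable version of the almost everywhere gradient that is bounded by $G$. We say that $\pi$ satisfies the $\lambda$-LSI if $\KL(\rho\,|\,\pi)\le\frac1{2\lambda}\int|\nabla\log\frac{\rho}{\pi}|^2\dd\rho$ for all $\rho$.

\section{A Spectral Measure of Nonsmoothness}\label{sec:class}

\begin{definition}\label{def:class}
For a symmetric matrix $A\succeq0$, a function $\phi:\R^d\to\R$ is \emph{$A$-Lipschitz} if $|\phi(y)-\phi(y')|\le|A(y-y')|$ for all $y,y'$. The class $\calF(L,S)$ consists of the functions
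\[
\ell=\ell_0+\sum_{j=1}^m\phi_j,
\]
where $m$ is arbitrary, $\nabla\ell_0$ is $L$-Lipschitz, each $\phi_j$ is $A_j$-Lipschitz, and $\big\|\sum_jA_j\big\|\le S$.
\end{definition}

Every $G$-Lipschitz function belongs to $\calF(0,G)$, and adding an affine function changes neither $L$ nor $S$. For networks, $S$ can be far smaller than $G$.

\paragraph*{Two-layer networks.}
Let $\ell(y)=\sum_ja_j\max(w_j\cdot y+b_j,0)$. Since $\max(t,0)=(t+|t|)/2$, we have $\ell\in\calF(0,S)$ whenever
\begin{equation}\label{eq:relu}
\frac12\Big\|\sum_j|a_j|\frac{w_jw_j^\top}{|w_j|}\Big\|\le S .
\end{equation}
The trace of this matrix is the path norm $\sum_j|a_j||w_j|$, but only its largest eigenvalue enters \eqref{eq:relu}. For example, take unit vectors with $\sum_jw_jw_j^\top=\frac mdI$, and let $a_j=a>0$ and $b_j=0$. Then we may take $S=am/(2d)$, whereas
\[
G\ge\frac{\int\ell\dd\gamma}{\int|y|\dd\gamma}\ge\frac{am}{\sqrt{2\pi d}}=S\sqrt{2d/\pi}.
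\]
This lower bound persists after subtracting any affine function from $\ell$. Without the factor $\frac12$, condition \eqref{eq:relu} applies to every $1$-Lipschitz activation.

\paragraph*{Deep networks with average pooling.}
Let $\ell(y)=\frac1n\sum_{p=1}^n\varphi_p(y_{R_p})$. Here $R_p\subset\{1,\dots,d\}$ is the receptive field of position $p$, and $\varphi_p$ is a $G_0$-Lipschitz network of any depth. If each coordinate lies in at most $r$ receptive fields, then $\ell\in\calF(0,G_0r/n)$. Indeed, we may take $A_p$ to be $G_0/n$ times the projection onto the coordinates in $R_p$.

\paragraph*{Parallel branches.}
If $\ell(y)=\sum_j\varphi_j(W_jy)$ with arbitrary $1$-Lipschitz networks $\varphi_j$, we may take $A_j=(W_j^\top W_j)^{1/2}$.

\section{Analysis of Gradient Flows}\label{sec:flows}

\begin{theorem}[Spectral condition]\label{thm:main}
Let $\ell\in\calF(L,S)$ and suppose that $\chi=\tau(L+S\sqrt{6/\epsilon})<1$. For every $x\in\R^d$, the distribution $\pi_x$ is the image of $\calN(0,\sigma^2I)$ under a $(1-\chi)^{-1}$-Lipschitz map. It satisfies the LSI with constant $(1-\chi)^2/\sigma^2$ and the Poincar\'e inequality
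\[
\Var_{\pi_x}(\varphi)\le\frac{\sigma^2}{1-\chi}\int|\nabla\varphi|^2\dd\pi_x .
\]
In particular, the law $\rho_t$ of \eqref{eq:sde} satisfies $\KL(\rho_t\,|\,\pi_x)\le e^{-2(1-\chi)^2t/\tau}\,\KL(\rho_0\,|\,\pi_x)$.
\end{theorem}

The theorem rests on the following lemma, stated in normalized coordinates. The Hessians of the $\phi_j$ are assumed bounded, but their size plays no role in the conclusion. This lets us pass to nonsmooth limits.

\begin{lemma}[Self-bounding estimate]\label{lem:key}
Let $f$ be smooth, with $\int e^f\dd\gamma<\infty$ and
\[
\nabla^2f=B+\sum_{j=1}^mb_j\nabla^2\phi_j,\qquad\sup_z\|B(z)\|\le\beta .
\]
Suppose that each $b_j$ is a smooth function with $\|b_j\|_\infty+\|\nabla b_j\|_\infty\le1$. Suppose that each $\phi_j$ is smooth and $A_j$-Lipschitz with bounded Hessian, and that $\|\sum_jA_j\|\le\kappa$. If $\beta+\sqrt3\kappa<1$, then
\[
\Var_{\gamma^f}(\varphi)\le\frac1{1-\beta-\sqrt3\kappa}\int|\nabla\varphi|^2\dd\gamma^f .
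\]
\end{lemma}

To prove it, we regard $\nabla^2f$ as a quadratic form on vector fields in the Sobolev space of $\gamma^f$, and let $K$ be its norm. One integration by parts bounds the contribution of $\phi_j$ through $A_j$ and a weighted divergence. That divergence contains the full gradient $\nabla f$, which may have length of order $\sqrt d$. By Bochner's identity, however, its $L^2$ norm is controlled by $K$ itself. Operator monotonicity of the square root allows us to add the contributions, even though the $A_j$ need not commute. The result is
\[
K\le\beta+\kappa\sqrt{2+K},
\]
which forces $K<1$.

The multipliers $b_j$ allow a smooth function, such as cross-entropy, to be applied to the network outputs.

\begin{proposition}[Smooth heads]\label{prop:head}
Let $F=(F_1,\dots,F_k)$ be $G_F$-Lipschitz, where $F_i=\sum_j\phi_{ij}$ and $\phi_{ij}$ is $A_{ij}$-Lipschitz. Let $\psi:\R^k\to\R$ have an $L_\psi$-Lipschitz gradient with $|\partial_i\psi|\le c_i$. Then Theorem~\ref{thm:main} holds for $\ell=\psi\circ F$, with $\chi$ computed from
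\[
L=L_\psi G_F^2,\qquad S=\Big\|\sum_{i,j}(c_i+\sigma L_\psi G_F)A_{ij}\Big\| .
\]
\end{proposition}

The operator norm is the relevant quantity for every arrangement of subspaces, and not only for a worst-case arrangement.

\begin{proposition}[Converse for each architecture]\label{prop:converse}
Let $A_j=G_jP_j$, where $G_j\ge0$ and the $P_j$ are arbitrary orthogonal projections, and let $S=\|\sum_jA_j\|$. For every $x$ there is a two-layer ReLU network $\ell=\sum_j\phi_j$, with each $\phi_j$ being $A_j$-Lipschitz, that has the following property. Any $D$-Lipschitz map sending $\calN(0,\sigma^2I)$ to $\pi_x$ satisfies
\[
D^3-D\ge\sqrt{2/\pi}\;\tau S/\sigma .
\]
\end{proposition}

\section{Optimization Complexity Analysis}\label{sec:complexity}

We count loss evaluations, real arithmetic operations and standard random draws. Besides \eqref{eq:ula}, we use the proximal sampler \citep{LST,CCSW} in Algorithm~\ref{alg:prox}. Its backward step is a simple approximate rejection scheme in the spirit of \citep{GLL,FYC}.

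\begin{algorithm}[h]
\caption{Proximal Sampler for the Worst-case Distribution}\label{alg:prox}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} data point $x$, the function $f$ in \eqref{eq:normal}, stepsize $h$, number of steps $n$
\STATE Draw $z\sim\gamma$
\FOR{$n$ steps}
\STATE Draw $v\sim\calN(z,hI)$, set $q=\calN\big(\frac{v}{1+h},\frac h{1+h}I\big)$, and draw $z'\sim q$
\STATE Draw $z\sim q$ until it is accepted, accepting with probability $\min\{1,\max\{e^{-2},e^{f(z)-f(z')-1}\}\}$
\ENDFOR
\STATE {\bfseries return} $x+\sigma z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Inner problem]\label{thm:inner}
Let $\ell$ be $G$-Lipschitz and satisfy the assumptions of Theorem~\ref{thm:main} or Proposition~\ref{prop:head}, with $\chi<1$. Put $g=\tau G/\sigma$ and $\lambda=(1-\chi)^2$, and let $0<\delta<1/2$.
\begin{enumerate}
\item With suitable $h$ and $n$, Algorithm~\ref{alg:prox} samples $\pi_x$ to total variation error $\delta$. Its expected number of loss evaluations is
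\[
O\Big(\frac{1+g^2}{\lambda}\log^2\frac{1+g}{\lambda\delta}\Big).
\]
\item With a suitable stepsize, the Langevin iteration \eqref{eq:ula} reaches total variation error $\delta$ in $\mathrm{poly}(d,g,1/\lambda,1/\delta)$ steps.
\item The value $\frac{2\tau}\epsilon\Phi_x$ can be computed to additive error $\delta$, with probability at least $1-\delta$, in expected time $\mathrm{poly}(d,g,1/\lambda,1/\delta)$.
\end{enumerate}
\end{theorem}

If $\ell_0=0$ in Definition~\ref{def:class}, then $g^2\le d/3$ automatically. Indeed, for a unit vector $u$,
\[
\sum_j|A_ju|\le\Big(\sum_j\tr A_j\Big)^{1/2}\Big(\sum_ju^\top A_ju\Big)^{1/2}\le S\sqrt d .
\]

Proposition~\ref{prop:head} requires $\tau L_\psi G_F^2<1$. Some restriction on the head is necessary for a uniform LSI: if $F$ is linear and $\psi=|\cdot|$, then $\pi_x$ can have two distant modes. For convex heads, reweighting removes the restriction from the algorithm. We use a log-sum-exp envelope, as Moitra, Risteski and Rohatgi \citep{MRR} did for convex functions of a few linear features. Theorem~\ref{thm:main} allows the features to be networks.

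\begin{theorem}[Convex heads]\label{thm:convex}
Fix $k$. Let $\ell=\psi\circ F$, where $\psi:\R^k\to\R$ is convex and $1$-Lipschitz and $F:\R^d\to\R^k$ is $G$-Lipschitz. Suppose that $s\cdot F\in\calF(L,S)$ for every subgradient $s$ of $\psi$, and that $\chi<1$. Given evaluations of $F$, $\psi$ and a subgradient of $\psi$, one can sample $\pi_x$ to total variation error $\delta$ in expected time $\mathrm{poly}(d,g,1/\lambda,1/\delta)$. The conclusion of Theorem~\ref{thm:inner}(3) also holds.
\end{theorem}

The outer loop of GF-DRO is projected stochastic gradient descent. It uses the estimator $\nabla_\theta\ell(\theta,y)$, where $x\sim\widehat\rho_N$ and $y\sim\pi_x$.

\begin{corollary}[Outer problem]\label{cor:outer}
Suppose that the assumptions of Theorem~\ref{thm:inner} or Theorem~\ref{thm:convex} hold uniformly in $\theta\in\Theta$. Suppose also that, with exact samples, the estimator has second moment at most $D_0^2$. Run $n$ outer steps with sampling error $\delta=1/(20n)$. With suitable stepsizes, each of the following holds with probability at least $9/10$.
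\begin{enumerate}
\item Let $\ell$ be convex in $\theta$, and let $\Theta$ be convex and compact with diameter $D_1$. Then $n=O(1+D_0^2D_1^2/\eopt^2)$ steps give an averaged iterate with $\Phi(\bar\theta)\le\min_\Theta\Phi+\eopt$.
\item Let $\Theta=\R^p$, let $\Phi$ be bounded below with a Lipschitz gradient, and let the exact estimator be unbiased for $\nabla\Phi$. Then $n=O(\eopt^{-4})$ steps give a randomly selected iterate with $|\nabla\Phi|\le\eopt$.
\end{enumerate}
\end{corollary}

For example, fix the first layer of a two-layer ReLU network and train the output weights with the hinge or logistic loss. The constraint \eqref{eq:relu} on these weights is convex. If $\epsilon>6\tau^2S^2$, the global optimum of \eqref{eq:dro} over this set can be approximated in polynomial time, with no assumption on the worst-case distributions.

\section{Hardness Beyond the Spectral Condition}\label{sec:hard}

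Let $\mathsf R(t)=\int_0^\infty e^{-tv-v^2/2}\dd v$ be the Mills ratio. It is decreasing, so the equation $\mathsf R(\kappa)=\kappa$ has a unique solution $\kappa_\star\approx0.752$. Since $\mathsf R(0.75)<0.753<\sqrt{4/7}$, the inequality $\epsilon\le3.5\,\tau^2S^2$ implies $\tau S/\sigma>\kappa_\star$. In comparison, \eqref{eq:cond} with $L=0$ says that $\tau S/\sigma<1/\sqrt3\approx0.577$.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $\tau,\epsilon,S>0$ with $\tau S/\sigma>\kappa_\star$. Take the single data point $x=0$, and consider two-layer ReLU networks $\ell$ with rational weights that satisfy \eqref{eq:relu}. There is a constant $c_0>0$ such that:
\begin{enumerate}
\item For all large $d$, some such network makes the Poincar\'e constant of $\pi_0$ at least $e^{c_0d}$.
\item It is NP-hard to approximate $\Phi_0$ to additive error $c_0d$.
\item For the losses $\ell(\theta,y)=\theta\,(\ell(y)-s)$ with $s\in\mathbb Q$ and $\Theta=[0,1]$, it is NP-hard under Turing reductions to find $\theta$ with $\Phi(\theta)\le\min_\Theta\Phi+c_0d$.
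\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm samples $\pi_0$ to total variation error $\delta$ in time polynomial in $1/\delta$ and the size of the network.
\end{enumerate}
\end{theorem}

The algorithms in this theorem are given the weights. The result therefore applies to Wasserstein--Fisher--Rao samplers, Stein variational samplers and dual methods alike.

\section{Other Works and Discussion}\label{sec:discussion}

Within DRO, the dual estimator of \citep{WGX} has bias bounds that are exponential in the ratio of $\tau\sup\ell$ to $\epsilon$. Wang \citep{Wang} verifies the LSI for bounded or Lipschitz losses, with constants that deteriorate exponentially. The nonsmooth Langevin analysis of \citep{JLMS}, which \citep{XZ} suggests as a route to ReLU networks, requires a semiconvex potential. This excludes convex kinks in the loss.

The closest mathematical results are the transport theorems for log-Lipschitz perturbations by Fathi, Mikulincer and Shenfeld \citep{FMS}, Brigati and Pedrotti \citep{BP}, and Gw\'o\'zd\'z \citep{Gw}. The bound in \citep{BP} is $e^{g^2/2+2g}$. It holds for every $g$, and its leading exponent is optimal when only $g$ is known. Theorem~\ref{thm:main} has a threshold, as Theorem~\ref{thm:hard} shows it must. Below that threshold it gives a constant where the earlier bounds can be $e^{\Omega(d)}$.

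The use of Bochner's identity on vector fields is in the tradition of Bakry and \'Emery \citep{BGL} and of Helffer and Sj\"ostrand \citep{HS}. The step from covariance bounds to a transport map is due to Kim and Milman \citep{KM} and Mikulincer and Shenfeld \citep{MS}. Cotar, Deuschel and M\"uller \citep{CDM} used smallness of an integrated second derivative to treat nonconvex lattice gradient models. Spectral conditions, and matching hardness results, are known for spin systems with quadratic interactions \citep{BB,EKZ,GKK}. Theorem~\ref{thm:main} gives such a condition for arbitrary Lipschitz interactions.

Two limitations remain. First, we do not determine the exact threshold for $\tau S/\sigma$, which lies between $1/\sqrt3$ and $\kappa_\star$. Second, the gain comes from additive structure. For a general fully connected network with several ReLU layers, we have only the trivial choice $S=G$.

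\appendix

\section{Further Background}

We use the following known results.
\begin{description}
\item[(F1)] \citep[Proposition 4.8.3]{BGL}. Let $\pi\propto e^{-U}$ be a probability measure with $U$ smooth, and let $\mathcal L=\Delta-\nabla U\cdot\nabla$. If $c>0$ and $\int(\mathcal L\varphi)^2\dd\pi\ge c\int|\nabla\varphi|^2\dd\pi$ for all $\varphi\in C_c^\infty$, then $\pi$ has Poincar\'e constant at most $1/c$.
\item[(F2)] (L\"owner--Heinz inequality.) If $X,Y$ are bounded operators on a Hilbert space and $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$.
\item[(F3)] \citep[Lemma 3.1]{BP}, after \citep{KM,MS}. Let $\mu$ be a probability density with finite second moment, and let $O_t$ be the Ornstein--Uhlenbeck semigroup. Suppose that $a_tI\preceq\nabla^2\log O_t(\mathrm d\mu/\mathrm d\gamma)\preceq\bar a_tI$, where $a$ and $\bar a$ are locally bounded on $(0,\infty)$ and $\bar a$ is integrable. Then $\mu$ is the image of $\gamma$ under an $\exp(\int_0^\infty\bar a_t\dd t)$-Lipschitz map.
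\item[(F4)] \citep[Theorem 3]{CCSW}. Let $\pi$ satisfy the $\lambda$-LSI. Consider the chain that draws $v\sim\calN(z,hI)$ and then draws a new $z$ from the density proportional to $\pi(z)e^{-|z-v|^2/(2h)}$. Its laws satisfy $\KL(\rho_n\,|\,\pi)\le(1+\lambda h)^{-2n}\KL(\rho_0\,|\,\pi)$.
\item[(F5)] \citep{BK}. There is $\zeta>0$ such that approximating the maximum cut of a $3$-regular graph on $n$ vertices to additive error $\zeta n$ is NP-hard.
\end{description}
We also use Gaussian concentration: if $f$ is $g$-Lipschitz and $\int f\dd\gamma=0$, then $\int e^{tf}\dd\gamma\le e^{t^2g^2/2}$ for all $t\in\R$.

\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:key}}

Write $\pi=\gamma^f$ and $U=|z|^2/2-f$. Let $\|\cdot\|_2$ be the $L^2(\pi)$ norm, using the Frobenius norm for matrices. Let $\calH$ be the completion of $C_c^\infty(\R^d;\R^d)$ under
\[
\|u\|_\calH^2=\|u\|_2^2+\|Du\|_2^2,\qquad(Du)_{ik}=\partial_ku_i .
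\]
A constant symmetric matrix $A$ acts on $\calH$ by $u\mapsto Au$. Since $D(Au)=A\,Du$, this action is self-adjoint and preserves the semidefinite order.

The Hessians are bounded, so the formulas
\[
\langle\mathsf Mu,v\rangle_\calH=\int u^\top\nabla^2f\,v\dd\pi,\qquad
\langle\mathsf M_ju,v\rangle_\calH=\int b_j\,u^\top\nabla^2\phi_j\,v\dd\pi
\]
define bounded self-adjoint operators on $\calH$. They satisfy $\|\mathsf M-\sum_j\mathsf M_j\|\le\beta$. Put $K=\|\mathsf M\|<\infty$.

\medskip\noindent\textbf{1. The divergence is controlled by $K$.}
For $w\in C_c^\infty(\R^d;\R^d)$, let $\dv_\pi w=\dv w-\nabla U\cdot w$. For smooth $\varphi$ we have
\[
\int\varphi\,\dv_\pi w\dd\pi=-\int\nabla\varphi\cdot w\dd\pi,\qquad
\partial_i\dv_\pi w=\dv_\pi(\partial_iw)-(\nabla^2U\,w)_i .
\]
Two integrations by parts give Bochner's identity,
\begin{equation}\label{eq:bochner}
\|\dv_\pi w\|_2^2=\int\tr\big((Dw)^2\big)\dd\pi+\|w\|_2^2-\langle\mathsf Mw,w\rangle_\calH .
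\end{equation}
The first term is at most $\|Dw\|_2^2$. Therefore
\begin{equation}\label{eq:div}
\|\dv_\pi w\|_2^2\le(1+K)\|w\|_\calH^2 .
\end{equation}

\medskip\noindent\textbf{2. A single term.}
Let $u,v\in C_c^\infty(\R^d;\R^d)$ and put $w=b_jv$. Since $Dw=b_jDv+v\,\nabla b_j^\top$, the assumption on $b_j$ gives $\|w\|_\calH\le\|v\|_\calH$. We have
\[
u^\top\nabla^2\phi_j\,w=w\cdot\nabla(\nabla\phi_j\cdot u)-\nabla\phi_j\cdot(Du\,w),
\]
and hence
\[
\langle\mathsf M_ju,v\rangle_\calH=-\int(\nabla\phi_j\cdot u)\,\dv_\pi w\dd\pi-\int\nabla\phi_j\cdot(Du\,w)\dd\pi .
\]
Because $\phi_j$ is $A_j$-Lipschitz, $|\nabla\phi_j\cdot\xi|\le|A_j\xi|$ for every vector $\xi$. The Cauchy--Schwarz inequality and \eqref{eq:div} now give
\begin{align*}
|\langle\mathsf M_ju,v\rangle_\calH|
&\le\|A_ju\|_2\,\|\dv_\pi w\|_2+\|A_jDu\|_2\,\|w\|_2\\
&\le\|A_ju\|_\calH\big(\|\dv_\pi w\|_2^2+\|w\|_2^2\big)^{1/2}\\
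&\le\sqrt{2+K}\;\|A_ju\|_\calH\,\|v\|_\calH .
\end{align*}
By density, $\|\mathsf M_ju\|_\calH\le\sqrt{2+K}\,\|A_ju\|_\calH$ for all $u\in\calH$. Equivalently, $\mathsf M_j^2\preceq(2+K)A_j^2$.

\medskip\noindent\textbf{3. Summation.}
By (F2),
\[
\pm\mathsf M_j\preceq(\mathsf M_j^2)^{1/2}\preceq\sqrt{2+K}\,A_j .
\]
Summing over $j$ yields $K\le\beta+\kappa\sqrt{2+K}$. If $K\ge1$, the right side is at most $(\beta+\sqrt3\kappa)K<K$, a contradiction. Thus $K<1$, and the same inequality gives $K\le\beta+\sqrt3\kappa$.

\medskip\noindent\textbf{4. The Poincar\'e inequality.}
Take $w=\nabla\varphi$ with $\varphi\in C_c^\infty$. Then $Dw$ is symmetric and $\dv_\pi w=\mathcal L\varphi$. By \eqref{eq:bochner},
\[
\|\mathcal L\varphi\|_2^2=\|w\|_\calH^2-\langle\mathsf Mw,w\rangle_\calH\ge(1-K)\|\nabla\varphi\|_2^2 .
\]
The lemma follows from (F1). \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:head}}

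Let $f$ be as in \eqref{eq:normal}. Put $\beta=\tau L$ and $\kappa=\tau S/\sigma$, so that $\chi=\beta+\sqrt3\kappa$. For $v\in\R^d$ and $0<s\le1$, define $f_{v,s}(z)=f(v+\sqrt s\,z)$. Since $\beta<1$, each $\gamma^{f_{v,s}}$ is well defined and has all moments. We claim that
\begin{equation}\label{eq:scales}
\gamma^{f_{v,s}}\text{ has Poincar\'e constant at most }(1-\chi\sqrt s)^{-1}.
\end{equation}

In the setting of Theorem~\ref{thm:main}, we have $f_{v,s}\in\calF(\beta s,\kappa\sqrt s)$. Convolve each of its terms with a narrow Gaussian. This preserves the constants and matrices, and makes all terms smooth with bounded Hessians. Lemma~\ref{lem:key} then applies with $b_j=1$, because $\beta s+\sqrt3\kappa\sqrt s\le\chi\sqrt s$. The convolutions converge uniformly to $f_{v,s}$ as the width tends to zero. The density ratios therefore converge uniformly to one, and \eqref{eq:scales} follows.

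In the setting of Proposition~\ref{prop:head}, convolve $\psi$ and all the $\phi_{ij}$ in the same way. The constants are preserved, and the composition converges uniformly because $\psi$ is Lipschitz. For the smoothed functions, put $y=x+\sigma v+\sigma\sqrt s\,z$. The chain rule gives
\[
\nabla^2f_{v,s}(z)=s\tau\,DF(y)^\top\nabla^2\psi(F(y))\,DF(y)
+\sum_{i,j}\partial_i\psi(F(y))\,\nabla_z^2\Big[\frac{\tau}{\sigma^2}\phi_{ij}(y)\Big].
\]
The first term has norm at most $\beta s$. As a function of $z$, the bracket is $(\sqrt s\,\tau/\sigma)A_{ij}$-Lipschitz. Its multiplier is bounded by $c_i$ and has gradient bounded by $\sigma L_\psi G_F$. Divide the multiplier by $c_i+\sigma L_\psi G_F$ and multiply the bracket by the same number. Lemma~\ref{lem:key} again gives \eqref{eq:scales}.

Taking $v=0$ and $s=1$ proves the Poincar\'e inequality. For the transport map, let $u_s(v)=\log\int e^{f(v+\sqrt sz)}\dd\gamma(z)$. Differentiating the Gaussian kernel gives
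\[
\nabla^2u_s(v)=\frac{\Cov(\gamma^{f_{v,s}})-I}{s}.
\]
Applying \eqref{eq:scales} to linear functions, we obtain
\[
-\frac1sI\preceq\nabla^2u_s\preceq\frac{\chi}{\sqrt s\,(1-\chi\sqrt s)}I .
\]
Now $\log O_te^f(v)=u_s(e^{-t}v)$ with $s=1-e^{-2t}$, and $e^{-2t}\dd t=\frac12\dd s$. Hence (F3) applies with
\[
\int_0^\infty\bar a_t\dd t=\frac12\int_0^1\frac{\chi\dd s}{\sqrt s\,(1-\chi\sqrt s)}=\log\frac1{1-\chi}.
\]
So $\gamma^f$ is a $(1-\chi)^{-1}$-Lipschitz image of $\gamma$. Undoing the normalization gives the required map, and the Gaussian LSI transfers along it. Finally, along \eqref{eq:sde} the relative entropy decreases at a rate equal to $\epsilon/(2\tau)$ times the relative Fisher information. Together with the LSI, this gives the stated decay. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}

Let $u$ be a unit vector with $\sum_jG_j|P_ju|^2=S$. If $P_ju=0$, put $\phi_j=0$. Otherwise put
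\[
w_j=P_ju/|P_ju|,\qquad\phi_j(y)=G_j\,|w_j\cdot(y-x)|.
\]
This function is $A_j$-Lipschitz. In normalized coordinates, $f=\frac\tau\sigma\sum_jG_j|w_j\cdot z|$.

Suppose that $\pi=\gamma^f$ is a $D$-Lipschitz image of $\gamma$. Let $p_j$ be the continuous density of $w_j\cdot z$ under $\pi$. By symmetry, the half-space $\{w_j\cdot z\le0\}$ has measure $1/2$. Gaussian isoperimetry therefore gives $p_j(0)\ge1/(D\sqrt{2\pi})$. The Gaussian Poincar\'e inequality gives $\E_\pi(u\cdot z)^2\le D^2$. On the other hand, two integrations by parts give
\[
\E_\pi(u\cdot z)^2=1+\E_\pi[(u\cdot z)\,\partial_uf]
=1+\E_\pi(\partial_uf)^2+\frac{2\tau}\sigma\sum_jG_j(w_j\cdot u)^2p_j(0).
\]
Since $(w_j\cdot u)^2=|P_ju|^2$, we conclude that $D^2\ge1+\sqrt{2/\pi}\,\tau S/(\sigma D)$. \qed

\subsection{Proof of Theorem~\ref{thm:inner}}

We work in normalized coordinates. There $f$ is $g$-Lipschitz, and $\pi=\gamma^f$ satisfies the $\lambda$-LSI.

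\medskip\noindent\textbf{1. The proximal sampler.}
Take $h\le1$ with $s^2:=g^2h\le1$. The exact backward step in (F4) has law proportional to $e^fq$. Put $X=f-\int f\dd q$. By Gaussian concentration,
\[
p:=q(|X|>1/2)\le2e^{-1/(8s^2)},\qquad\int e^{2X}\dd q\le e^2 .
\]
Given $z'$, the algorithm returns a sample from the law proportional to $\bar wq$, where $\bar w$ is $w=e^{X-X(z')}$ clipped to $[e^{-1},e]$. Suppose that $|X(z')|\le1/2$, which fails with probability $p$. Then $w=\bar w$ on $\{|X|\le1/2\}$, so
\[
\int|w-\bar w|\dd q\le ep+e^{3/2}\sqrt p,\qquad\int\bar w\dd q\ge e^{-1}.
\]
Thus one step has total variation error at most $Ce^{-1/(16s^2)}$. It uses at most $1+e^2$ evaluations in expectation.

Concentration also gives $\KL(\gamma\,|\,\pi)\le g^2/2$. Choose
\[
\Lambda=\log\frac{e(1+g)}{\lambda\delta},\qquad h=\frac1{C_1(1+g^2)\Lambda},\qquad n=\Big\lceil\frac{4\Lambda}{\lambda h}\Big\rceil .
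\]
By (F4) and Pinsker's inequality, the exact chain has error at most $\delta/2$. The errors of the individual steps add up to at most $Cne^{-C_1\Lambda/16}$. This is at most $\delta/2$ for a large universal constant $C_1$, which proves part 1.

\medskip\noindent\textbf{2. The Langevin iteration.}
We need a weak error bound for a discontinuous drift. Bounds of order $\sqrt h$ are known \citep{BJ}. We include a proof to show that the constant is polynomial.

\begin{lemma}\label{lem:euler}
Let $b$ be measurable with $|b|\le B$, and let $h\le1/(32B^2)$. Let $\mu_t$ be the law of the diffusion $\mathrm dZ=b(Z)\dd t+\sqrt2\dd W$, and let $m_t$ be the law of its Euler scheme with step $h$ and the same initial law. For every multiple $t$ of $h$,
\[
\|m_t-\mu_t\|_{\mathrm{TV}}\le C(1+B^2t)\,B\sqrt{dh}.
\]
\end{lemma}

\begin{proof}
Markov kernels contract total variation. By splitting time into blocks, it is therefore enough to treat $B\sqrt t\le1/4$ with an arbitrary initial law. In this proof, $\|\nu\|_{\mathrm{TV}}=\sup_{|\varphi|\le1}\nu(\varphi)$.

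Let $P_t=e^{t\Delta}$ and $|\varphi|\le1$. For $0\le r\le h$, the heat kernel satisfies the uniform bounds
\[
|\nabla P_t\varphi|\le t^{-1/2},\qquad\|\nabla^2P_t\varphi\|\le C/t,\qquad|(P_{t+r}-P_t)\varphi|\le C\min(1,dh/t).
\]
By the semigroup property,
\begin{equation}\label{eq:heat}
|\nabla(P_{t+r}-P_t)\varphi|\le Ct^{-1/2}\min(1,dh/t).
\end{equation}
The integral of the right side over $t>0$ is at most $C\sqrt{dh}$.

Put $\underline s=h\lfloor s/h\rfloor$. It\^o's formula gives the first identity below. For the second, apply it to the interpolated Euler scheme and condition on the state at time $\underline s$:
\begin{align*}
\mu_t(\varphi)&=\mu_0(P_t\varphi)+\int_0^t\mu_s\big(b\cdot\nabla P_{t-s}\varphi\big)\dd s,\\
m_t(\varphi)&=\mu_0(P_t\varphi)+\int_0^t\!\!\int b(z)\cdot\nabla P_{t-\underline s}\varphi\big(z+(s-\underline s)b(z)\big)\dd m_{\underline s}(z)\dd s .
\end{align*}
The first identity and \eqref{eq:heat} imply $\|\mu_s-\mu_{\underline s}\|_{\mathrm{TV}}\le C\sqrt{dh}\,(s^{-1/2}+B)$.

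In the second identity, deleting the shift $(s-\underline s)b(z)$ costs at most $\int_0^tCB^2h/(t-\underline s)\dd s$. Since $t-\underline s\ge\max(h,t-s)$, this is at most $CB^2\sqrt{ht}$. Replacing $P_{t-\underline s}$ by $P_{t-s}$ then costs at most $CB\sqrt{dh}$, by \eqref{eq:heat}. Write $e_t=\|m_t-\mu_t\|_{\mathrm{TV}}$. Subtracting the two identities gives
\begin{align*}
e_t&\le CB\sqrt{dh}+\int_0^t\frac{B}{\sqrt{t-s}}\big(e_{\underline s}+\|\mu_s-\mu_{\underline s}\|_{\mathrm{TV}}\big)\dd s\\
&\le CB\sqrt{dh}+\tfrac12\max_{s\le t}e_{\underline s}.
\end{align*}
Taking the maximum over grid times proves the lemma.
\end{proof}

In normalized coordinates, \eqref{eq:ula} is the Euler scheme for the drift $b(z)=\nabla f(z)-z$, started at $0$, with $h=\eta/\tau$. Let $\mu_t$ be the law of the corresponding diffusion, and normalize $f$ so that $\int f\dd\gamma=0$.

Girsanov's theorem bounds the relative entropy of $\mu_1$ with respect to $\calN(0,(1-e^{-2})I)$ by $g^2/4$. Hence $\KL(\mu_1\,|\,\gamma)\le g^2/4+d$. The entropy inequality gives $-\int f\dd\mu_1\le\KL(\mu_1\,|\,\gamma)+g^2/2$. It follows that $\KL(\mu_1\,|\,\pi)\le2d+2g^2$. By the LSI, $\mu_{t_*}$ is within $\delta/3$ of $\pi$ at
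\[
t_*=1+C\lambda^{-1}\log\big((d+g)/\delta\big).
\]

Up to time $t_*$, both the diffusion and the Euler iterates (for $h\le1$) have norm at most $g+2\sqrt2\sup_{t\le t_*}|W_t|$. This follows from variation of constants and integration or summation by parts. Set the drift to zero outside the ball of radius $r=g+C\sqrt{dt_*/\delta}$. By Doob's inequality, this changes each of the two laws by at most $\delta/6$. Lemma~\ref{lem:euler} now applies with $B=g+r$. Its error is at most $\delta/3$ for an inverse polynomial stepsize $h$ dividing $t_*$. This proves part 2.

\medskip\noindent\textbf{3. The value.}
We use thermodynamic integration:
\begin{equation}\label{eq:ti}
\frac{2\tau}\epsilon\Phi_x=\log\int e^f\dd\gamma=f(0)+\int_0^1\E_{\gamma^{tf}}[f-f(0)]\dd t .
\end{equation}
Under $\gamma^{tf}$, integration by parts gives $\E|z|^2=d+t\,\E[z\cdot\nabla f]$. Hence
\begin{equation}\label{eq:moment}
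\E_{\gamma^{tf}}|z|^2\le(\sqrt d+g)^2 .
\end{equation}
Draw $t$ uniformly from $[0,1]$ and then $z\sim\gamma^{tf}$. Then $f(z)$ is an unbiased estimator of \eqref{eq:ti}, with variance at most $g^2(\sqrt d+g)^2$. By Chebyshev's inequality, an average of polynomially many copies has error at most $\delta$ with probability at least $1-\delta/2$. The loss $t\ell$ satisfies the assumptions with the same constants. By part 1, we may therefore replace the exact samples by approximate ones whose total variation errors sum to $\delta/2$. \qed

\subsection{Proofs of Theorem~\ref{thm:convex} and Corollary~\ref{cor:outer}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Define $H(z)=\frac\tau{\sigma^2}F(x+\sigma z)$ and $\Psi(v)=\frac\tau{\sigma^2}\psi(\sigma^2v/\tau)$. Then $f=\Psi\circ H$, the map $H$ is $g$-Lipschitz, and $\Psi$ is convex with the same set of subgradients as $\psi$. By \eqref{eq:moment}, the ball of radius $r=2(\sqrt d+g)/\delta$ around $0$ has $\gamma^f$-measure at least $1-\delta/2$.

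Take a grid $v_1,\dots,v_M$ that is a $\frac12$-net of the ball of radius $gr$ around $H(0)$ in $\R^k$. For fixed $k$, its size $M$ is polynomial. Choose $s_i\in\partial\Psi(v_i)$ and put
\[
f_i=\Psi(v_i)+s_i\cdot(H-v_i).
\]
Convexity gives $f_i\le f$ everywhere. Since $\Psi$ is $1$-Lipschitz, $\max_if_i\ge f-1$ on $\{|z|\le r\}$.

Propose from $\nu\propto\sum_ie^{f_i}\gamma$, and accept with probability
\[
\min\Big\{1,\;e^{f-1}\Big/\sum_ie^{f_i}\Big\}\ge\frac1{eM}.
\]
The accepted sample has law proportional to $\min\{e^{f},\,e\sum_ie^{f_i}\}\gamma$. This measure is at most $e^f\gamma$ and agrees with it on $\{|z|\le r\}$. The accepted law is therefore within $\delta/2$ of $\gamma^f$.

The proposal $\nu$ is a mixture of the $\gamma^{f_i}$ with weights proportional to $\int e^{f_i}\dd\gamma$. Theorem~\ref{thm:inner} applies to every $f_i$. So we can estimate the weights and sample $\nu$ to any error $\delta'$, in time polynomial in the parameters and in $1/\delta'$. This changes the accepted law by at most $2eM\delta'$, and we take $\delta'=\delta/(4eM)$.

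Finally, $t\psi$ satisfies the same assumptions for $0\le t\le1$. The value can therefore be estimated from \eqref{eq:ti} as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outer}]
Couple the algorithm with the one that uses exact samples. The two runs agree with probability at least $19/20$. In the convex case, Jensen's inequality gives
\[
\Phi_x(\theta')-\Phi_x(\theta)\ge\E_{\pi_x}[\ell(\theta',y)-\ell(\theta,y)]\ge\E_{\pi_x}[\nabla_\theta\ell(\theta,y)]\cdot(\theta'-\theta),
\]
where $\pi_x$ is taken at $\theta$. So the exact estimator is an unbiased subgradient. For the exact run, the standard bounds are $\E\,\Phi(\bar\theta)-\min\Phi\le CD_0D_1/\sqrt n$ in case 1 \citep{NJLS} and $\E|\nabla\Phi|^2=O(n^{-1/2})$ in case 2 \citep{GL}. Markov's inequality, with failure probability $1/20$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Put $\kappa=\tau S/\sigma$. We build a positively homogeneous network $f$ in normalized coordinates, so that $\ell=(\sigma/\tau)f$. Concave kinks will concentrate auxiliary coordinates near zero. Convex kinks placed at the same location will then create positive curvature in the remaining coordinates.

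\medskip\noindent\textbf{1. The network.}
Since $\mathsf R(\kappa)<\kappa$, continuity lets us choose $a>c>0$ and $\alpha>0$ with
\[
a+c\le\kappa,\qquad\mathsf R(a-c)<c\alpha^2<\kappa .
\]
We take $\alpha$, $a\sigma/\tau$ and $c\sigma/\tau$ rational. Let $\omega\in(0,1]$ be rational with $c\alpha^2(1+6\omega^2)\le\kappa$, and let $M$ be a perfect square.

Consider a $3$-regular graph on $\{1,\dots,n\}$ with maximum cut $\mathrm{MC}$. Let $p$ range over its $5n/2$ vertices and edges. Define $w_p\in\R^n$ to be $e_i$ for a vertex $i$, and $\omega(e_i-e_j)$ for an edge $ij$. Then $\sum_pw_pw_p^\top\preceq(1+6\omega^2)I$.

The input consists of $z\in\R^n$ and auxiliary coordinates $v_{p,r}$ with $1\le r\le M$. Its dimension is $d=n(1+5M/2)$. With $t_p=\alpha\,w_p\cdot z/\sqrt M$, define
\[
f(z,v)=\sum_p\sum_{r=1}^M\Big(-a|v_{p,r}|+\frac c2|v_{p,r}+t_p|+\frac c2|v_{p,r}-t_p|\Big).
\]
Each absolute value is a sum of two ReLU units. The weight vectors have length at least one, and the cross terms from the two signs of $t_p$ cancel. The matrix in \eqref{eq:relu}, including the factor $\frac12$, is therefore dominated by a block-diagonal matrix. Its blocks are $(a+c)I$ on $v$ and $c\alpha^2(1+6\omega^2)I$ on $z$. Both are at most $\kappa I$, so $\ell$ satisfies \eqref{eq:relu}.

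\medskip\noindent\textbf{2. Integrating out the auxiliary coordinates.}
Note that $\frac12(|v+t|+|v-t|)=|v|+(|t|-|v|)_+$. Define
\[
\Lambda(\xi)=\log\int_\R e^{c(\alpha|\xi|-|v|)_+}\,\frac{e^{-(a-c)|v|-v^2/2}}{2\mathsf R(a-c)}\dd v .
\]
This function is even, convex and $c\alpha$-Lipschitz. Since $\int(|t|-|v|)_+\dd v=t^2$,
\begin{equation}\label{eq:quad}
\Lambda(\xi)=q\xi^2+o(\xi^2)\quad\text{as }\xi\to0,\qquad q=\frac{c\alpha^2}{2\mathsf R(a-c)}>\frac12 .
\end{equation}
Hence $J_0(\xi)=\Lambda(\xi)-\xi^2/2$ has a maximum $J_0^*>0=J_0(0)$. Let $\xi_*>0$ be its largest maximizer. For $\xi\in\R^n$, put
\[
J(\xi)=\sum_iJ_0(\xi_i)+\sum_{\text{edges }ij}\Lambda\big(\omega(\xi_i-\xi_j)\big),\qquad J^*=\max J .
\]
Integrating over $v$ gives
\begin{equation}\label{eq:Z}
\log\int e^f\dd\gamma=c_1Mn+\log Z,\qquad Z=(2\pi)^{-n/2}\int_{\R^n}e^{MJ(z/\sqrt M)}\dd z,
\end{equation}
where $c_1$ depends only on $a-c$.

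For part 1, use the same construction with one vertex and no edges, and with $M=d-1$. (If $M$ is not a square, use the largest square below it and leave the other coordinates unused.) The marginal density of $\xi=z/\sqrt M$ is proportional to $e^{MJ_0(\xi)}$. Choose $r_0>0$ such that $J_0\le J_0^*/2$ on $[-r_0,r_0]$. This interval has probability $e^{-\Omega(M)}$. The odd test function obtained by clipping $\xi/r_0$ to $[-1,1]$ therefore has variance $1-o(1)$ and Dirichlet energy $e^{-\Omega(M)}$. This proves part 1.

\medskip\noindent\textbf{3. The integral approximates the maximum.}
Put $\Xi=4c\alpha$, and let $\Pi$ be the projection onto $[-\Xi,\Xi]^n$. The function $J(\xi)+|\xi|^2/2$ is convex and is $\Xi$-Lipschitz in each coordinate. Clipping one coordinate at a time gives
\begin{equation}\label{eq:clip}
J(\xi)\le J(\Pi\xi)-\tfrac12|\xi-\Pi\xi|^2 .
\end{equation}
It follows that $Z\le e^{MJ^*}(1+\Xi\sqrt M)^n$. For a lower bound, shift the Gaussian to a maximizer of $J(\cdot/\sqrt M)$ and apply Jensen's inequality. Convexity of $J+|\cdot|^2/2$ then gives $Z\ge e^{MJ^*}$. Thus
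\begin{equation}\label{eq:laplace}
0\le\log Z-MJ^*\le n\,\Xi\sqrt M .
\end{equation}

\medskip\noindent\textbf{4. The maximum encodes the cut.}
We show that, uniformly over graphs,
\begin{equation}\label{eq:cut}
J^*=nJ_0^*+4q\xi_*^2\,\omega^2\,\mathrm{MC}+n\,o(\omega^2)\qquad\text{as }\omega\to0 .
\end{equation}
For the lower bound, set $\xi_i=\pm\xi_*$ according to a maximum cut and use \eqref{eq:quad}.

For the upper bound, \eqref{eq:clip} lets us assume that $\xi\in[-\Xi,\Xi]^n$. On this cube, each edge term equals $q\omega^2(\xi_i-\xi_j)^2+o(\omega^2)$, uniformly. On the smaller cube $[-\xi_*,\xi_*]^n$, the convex function $\sum_{ij}(\xi_i-\xi_j)^2$ is maximized at a corner, where it is at most $4\xi_*^2\,\mathrm{MC}$. Clipping $\xi$ to the smaller cube and using that every degree is three, we obtain
\[
\sum_{\text{edges }ij}(\xi_i-\xi_j)^2\le4\xi_*^2\,\mathrm{MC}+12\,\Xi\sum_i(|\xi_i|-\xi_*)_+ .
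\]
It remains to observe that
\[
\max_{|t|\le\Xi}\big\{J_0(t)+12q\,\Xi\,\omega^2(|t|-\xi_*)_+\big\}=J_0^*+o(\omega^2).
\]
Indeed, as $\omega\to0$, every limit point of maximizers on the left maximizes $J_0$, and $(|t|-\xi_*)_+$ vanishes at such points. This proves \eqref{eq:cut}.

Now fix $\omega$ small and then $M$ large, both independently of the graph. Equations \eqref{eq:Z}, \eqref{eq:laplace} and \eqref{eq:cut} give constants $c_2$ and $c_3>0$ such that
\[
\Big|\log\int e^f\dd\gamma-c_2n-c_3\,\mathrm{MC}\Big|\le c_3\zeta n/4 .
\]
These constants can be replaced by fixed rational approximations, at the cost of doubling the error. The dimension $d$ is a fixed multiple of $n$, so (F5) proves part 2.

For part 4, note that $t\ell$ satisfies \eqref{eq:relu} for all $t\in[0,1]$, and that $g=O(\sqrt d)$. A polynomial-time sampler would allow us to estimate \eqref{eq:ti}, using a fine rational grid for $t$. By part 2, this would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

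\medskip\noindent\textbf{5. The outer problem.}
Let $\Gamma(\theta)=d^{-1}\log\int e^{\theta f}\dd\gamma$. Up to the factor $d\epsilon/(2\tau)$ and a rescaling of $s$, the objective in part 3 is $\Gamma(\theta)-s\theta$.

The function $|f|$ is at most a constant times the $\ell^1$ norm of its input. Hence the convex function $\Gamma$ is bounded on $[-1,2]$, and $|\Gamma'|\le B$ on $[0,1]$, with $B$ independent of the graph. Put $\Gamma^*(s)=\max_{\theta\in[0,1]}\{s\theta-\Gamma(\theta)\}$. Then $\Gamma^*(-B)=0$ and $\Gamma^*(B)=B-\Gamma(1)$.

Let $s_i=-B+i\Delta$ for $0\le i\le I$, where $\Delta=2B/I$. Suppose that $\theta_i$ minimizes $\Gamma(\theta)-s_i\theta$ to within $\eta$. Rounding the offset to a rational number can be absorbed in $\eta$. Then
\[
\Delta\,\theta_i-\eta\le\Gamma^*(s_{i+1})-\Gamma^*(s_i)\le\Delta\,\theta_{i+1}+\eta .
\]
Summing over $i$ gives
\[
\Big|B-\Gamma(1)-\Delta\sum_{i<I}\theta_i\Big|\le\Delta+I\eta .
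\]
Choose $I$ large and then $\eta$ small. A constant number of approximate minimizations then determines $\Gamma(1)$ to the accuracy that is NP-hard by part 2. This proves part 3, after decreasing $c_0$. \qed

\end{document}
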